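# A Linear-Algebra Proof that Single-Layer S4D Is Universal and Fixed-Step Mamba Is Not

Claude

*Autonomous unpublished manuscript*

## Abstract

Yu and Erichson proved that, with a fixed sampling interval, single-layer S4D models approximate every continuous function of a sequence, whereas single-layer S6 (Mamba) models do not. Their proof uses an approximation theorem for convolution kernels and a topological lemma on quadratic polynomials. We replace both with linear algebra. An S4D channel computes any linear form of the input exactly. An S6 model depends on a single linear form of the squared input, so two explicit inputs show that it fails on an explicit target. The proof is self-contained apart from the Weierstrass approximation theorem and the Vandermonde determinant. It removes the Lipschitz assumption on the activation and needs only as many states as the sequence has entries. The same calculation proves the universality of the $\text{B}_2\text{S}_6$ unit, and shows that the negative result needs a sampling interval common to the channels.

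## 1 Introduction

State space models process a sequence by running a linear recurrence in each of many channels. In S4D [5], every channel has its own input and output weights. In the S6 unit of Mamba [4], these weights depend on the input but are shared by the channels. Yu and Erichson [13, Theorem 1] showed what this sharing costs: once the sampling interval is frozen, one S4D layer is a universal approximator and one S6 layer is not.

Their positive proof approximates each neuron of a shallow network by a separate linear system, using a theorem of Wang and Xue [12]. It then assembles these systems and tracks the errors through a Lipschitz activation. Their negative proof counts the strict extrema of a quadratic polynomial, builds a target with Urysohn's lemma, and studies connected components of level sets. Since the two units differ by a simple algebraic constraint, it is natural to ask:

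> *Can the separation be read directly from the recurrences?*

It can, by two observations.

- **S4D computes every linear form.** The map from a channel's input weights to its convolution kernel is a rescaled Vandermonde matrix, as is known from [3, 10]. Every shallow network is therefore exactly an S4D model, and there are no errors to track.
- **S6 computes one linear form.** The quadratic polynomial that appears in [13] has no cross terms, so it is linear in the squared inputs. Moving in the null space of that linear form leaves the output unchanged. This replaces the whole topological lemma.

**Contributions.**

1. We give a short proof of both parts of [13, Theorem 1], with a weaker hypothesis in the first part and an explicit target in the second (Theorem 1). We also include a proof of the classical density lemma for shallow networks, which [13] cites.
2. We obtain the companion result on $\text{B}_2\text{S}_6$ [13, Theorem 4] from the same formula (Theorem 2).
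3. We show that S6 becomes universal if the channels have distinct sampling intervals, even arbitrarily close ones (Theorem 3).

The results of [13] on inductive bias and training stability are independent of these and are not treated here. Appendix A credits the ideas we use, and Appendix B contains the proofs.

## 2 The recurrent units and the single-layer model

Both units read tokens $\mathbf z_1,\dots,\mathbf z_L\in\mathbb R^d$. Channel $i$ has an $n$-dimensional state, starts from $\mathbf x_0^{(i)}=\mathbf 0$, and evolves by

$$
\mathbf x_k^{(i)}=e^{\Delta_k^{(i)}\mathbf A}\,\mathbf x_{k-1}^{(i)}+\mathbf A^{-1}\big(e^{\Delta_k^{(i)}\mathbf A}-\mathbf I\big)\,\boldsymbol\beta_k^{(i)}z_k^{(i)},
\qquad
y_k^{(i)}=\boldsymbol\gamma_k^{(i)}\mathbf x_k^{(i)}. \tag{1}
$$

Here $z_k^{(i)}$ is entry $i$ of $\mathbf z_k$, and $\mathbf A$ is an invertible $n\times n$ matrix. The units differ in the column $\boldsymbol\beta_k^{(i)}$, the row $\boldsymbol\gamma_k^{(i)}$, and the sampling interval $\Delta_k^{(i)}$:

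| Unit | $\boldsymbol\beta_k^{(i)}$ | $\boldsymbol\gamma_k^{(i)}$ | $\Delta_k^{(i)}$ |
|---|---|---|---|
| S4D | $\mathbf B^{(i)}$ | $\mathbf C^{(i)}$ | $\exp(b^{(i)})$ |
| S6 | $\mathbf B\mathbf z_k$ | $\mathbf z_k^\top\mathbf C$ | $\operatorname{softplus}(\mathbf w^\top\mathbf z_k+b^{(i)})$ |

In S6 the parameters are real, with $\mathbf B\in\mathbb R^{n\times d}$ and $\mathbf C\in\mathbb R^{d\times n}$. In S4D the matrix $\mathbf A$ is diagonal. S4D also permits complex parameters, but we will not need them.

A *single-layer model* takes a scalar sequence $\mathbf u=(u_1,\dots,u_L)$ and forms the tokens $\mathbf z_k=\mathbf Mu_k$, where $\mathbf M=(m_1,\dots,m_d)^\top$. It returns

$$
\tilde G(\mathbf u)=\sum_{i=1}^d N_i\,\sigma\big(y_L^{(i)}+\theta_i\big), \tag{2}
$$

where $m_i,N_i,\theta_i\in\mathbb R$ and $\sigma:\mathbb R\to\mathbb R$ is the activation. The model has *fixed step* $\Delta>0$ if $\Delta_k^{(i)}=\Delta$ for all $i$ and $k$. This is the setting of [13, Theorems 1 and 4].

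The last output of an S6 unit vanishes when $u_L=0$. To exclude this trivial obstruction, we follow [13] and test selective models on

$$
D=[0,1]^{L-1}\times\{1\}.
$$

We write $\mathbf u^2=(u_1^2,\dots,u_L^2)$, and $\mathbf 1$ for a column of ones.

## 3 With a fixed step, S4D is universal and S6 is not

**Theorem 1.** Let $\Delta>0$, and consider single-layer models with fixed step $\Delta$.

1. Let $\sigma$ be continuous and not a polynomial. For every continuous $G:[0,1]^L\to\mathbb R$ and every $\epsilon>0$, some S4D model with $n=L$ satisfies
$$
|\tilde G(\mathbf u)-G(\mathbf u)|\le\epsilon\qquad\text{for all }\mathbf u\in[0,1]^L.
$$

2. Let $\sigma$ be any function, let $L\ge3$, and put
$$
G_*(\mathbf u)=\max\big\{|2u_1^2-1|,\ |2u_2^2-1|\big\}.
$$
Every S6 model, whatever its $d$, $n$ and parameters, satisfies
$$
|\tilde G(\mathbf u)-G_*(\mathbf u)|\ge\tfrac12\qquad\text{for some }\mathbf u\in D.
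$$

This contains [13, Theorem 1]. The first part of that theorem additionally assumes that $\sigma$ is Lipschitz and does not bound $n$. Its second part asks for some continuous target on which every model has error greater than some $\epsilon>0$, so one may take $G_*$ and $\epsilon=1/4$.

The target $G_*$ takes values in $[0,1]$, so the constant $1/2$ approximates it with error $1/2$. In the uniform norm, no fixed-step S6 model does better than this constant.

## 4 Blocks or biases restore universality

The $\text{B}_2\text{S}_6$ unit of [13] splits each token into $h$ blocks ${}^1\mathbf z_k,\dots,{}^h\mathbf z_k\in\mathbb R^p$, where $d=hp$. Channel $i$ of block $j$ runs (1) on its own entry of the token, with

$$
\boldsymbol\beta_k={}^j\mathbf B_{\rm weight}\,{}^j\mathbf z_k+{}^j\mathbf B^{(i)}_{\rm bias},
\qquad
\boldsymbol\gamma_k={}^j\mathbf z_k^\top\,{}^j\mathbf C.
$$

Here ${}^j\mathbf B_{\rm weight}\in\mathbb R^{n\times p}$, ${}^j\mathbf B^{(i)}_{\rm bias}\in\mathbb R^n$ and ${}^j\mathbf C\in\mathbb R^{p\times n}$. Either modification gives each channel its own linear form, and we recover [13, Theorem 4].

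**Theorem 2.** Let $\Delta>0$, and let $\sigma$ be continuous and not a polynomial. Single-layer $\text{B}_2\text{S}_6$ models with fixed step $\Delta$ and $n=L$ are uniformly dense in $C(D)$ under either of the following restrictions:

1. all the biases ${}^j\mathbf B^{(i)}_{\rm bias}$ are zero;
2. there is only one block, that is, $h=1$.

## 5 Distinct steps also restore universality

The negative part of Theorem 1, like its proof in [13], uses the same step in every channel. One might expect it to survive when each channel is given its own constant step. It does not.

**Theorem 3.** Let $\Delta>0$, and let $\sigma$ be continuous and not a polynomial. Fix pairwise distinct numbers $\Delta^{(1)},\Delta^{(2)},\dots$ in $[\Delta,(1+1/L)\Delta)$. Single-layer S6 models with $\Delta_k^{(i)}=\Delta^{(i)}$ are uniformly dense in $C(D)$.

These are ordinary S6 models with $\mathbf w=\mathbf 0$ and $\operatorname{softplus}(b^{(i)})=\Delta^{(i)}$. The construction uses $n=dL+1$ and gives no bound on the weights, so it says nothing about what training will find.

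## 6 Conclusion

The separation between S4D and fixed-step S6 comes from a count of linear forms. S4D supplies an arbitrary form in every channel, while S6 supplies multiples of one form in the squared inputs. Blocks, biases and distinct steps each remove this restriction. How much they help when the weights are bounded is a question for future work.

## A Related works

**The Separation Theorem.** The only earlier proof we know is that of Yu and Erichson [13]. They observed that all S6 channels are multiples of one weighted sum of squares, and that it suffices to find two inputs on which this sum agrees. We keep that strategy. They then treat the sum as a general quadratic polynomial. Our simplification is to treat it as a linear form in $\mathbf u^2$, which lets us write the two inputs down.

**State Space Models.** The Vandermonde form of the S4D kernel appears in [5], and Fu et al. [3] invert it to realize any finite kernel. Orvieto et al. [10] combine Vandermonde inversion with an MLP to prove universality of diagonal linear recurrences. Their work is the closest to our Part I, which applies the same idea to the architecture (2). Cirone et al. [2] study the expressiveness of selective models in continuous time.

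**Universal Approximation.** Lemma 1 below is due to Leshno, Lin, Pinkus and Schocken [8]. Its proof, by smoothing the activation and differentiating in the weights, is the classical one [8, 9, 11].

**Narrow Networks.** Moving along the null space of a first linear layer is a standard way to prove width lower bounds; see [1, Lemma 1]. Hanin and Sellke [6] and Johnson [7] use targets with a bounded level set that surrounds a point. Our $G_*$ is such a target in the coordinates $(u_1^2,u_2^2)$.

## B Proofs of the approximation results

With fixed step $\Delta$, define for a row $\boldsymbol\gamma$ and a column $\boldsymbol\beta$ the vector $\boldsymbol\kappa(\boldsymbol\gamma,\boldsymbol\beta)\in\mathbb R^L$ with entries

$$
\kappa_k(\boldsymbol\gamma,\boldsymbol\beta)=\boldsymbol\gamma\,e^{(L-k)\Delta\mathbf A}\mathbf A^{-1}\big(e^{\Delta\mathbf A}-\mathbf I\big)\boldsymbol\beta,\qquad 1\le k\le L.
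$$

Unrolling (1) with $\mathbf z_k=\mathbf Mu_k$ gives

$$
\text{S4D:}\quad y_L^{(i)}=m_i\,\boldsymbol\kappa(\mathbf C^{(i)},\mathbf B^{(i)})\cdot\mathbf u,
\qquad
\text{S6:}\quad y_L^{(i)}=m_iu_L\,\boldsymbol\kappa(\mathbf M^\top\mathbf C,\mathbf B\mathbf M)\cdot\mathbf u^2. \tag{3}
$$

### B.1 Proof of Theorem 1

We first prove the classical density lemma. Part II does not use it.

**Lemma 1** ([8]). If $\sigma$ is continuous and not a polynomial, then the functions $\mathbf u\mapsto\sigma(\mathbf v\cdot\mathbf u+\theta)$, with $\mathbf v\in\mathbb R^L$ and $\theta\in\mathbb R$, span a dense subspace of $C([0,1]^L)$.

*Proof.* Let $V$ be the uniform closure of the span. Polynomials are dense in $C([0,1]^L)$ by the Weierstrass theorem, so it suffices to show that $V$ contains each monomial $\mathbf u^\alpha$. Let $\ell=|\alpha|$.

Take a smooth $\varphi\ge0$ supported in $[-1,1]$ with integral $1$. The functions $f_\delta(t)=\int\sigma(t-\delta s)\varphi(s)\,ds$ are smooth and converge pointwise to $\sigma$ as $\delta\downarrow0$. They cannot all satisfy $f_\delta^{(\ell)}\equiv0$, because a pointwise limit of polynomials of bounded degree is a polynomial, by Lagrange interpolation. Fix $f=f_\delta$ and $\theta$ with $f^{(\ell)}(\theta)\ne0$.

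For every $\mathbf v$, the function $\mathbf u\mapsto f(\mathbf v\cdot\mathbf u+\theta)$ lies in $V$, since the Riemann sums of its defining integral converge uniformly on the cube. By induction, so do all its partial derivatives in $\mathbf v$, since each is a uniform limit of difference quotients of a derivative of one order lower. In particular,

$$
\partial_{\mathbf v}^\alpha f(\mathbf v\cdot\mathbf u+\theta)\big|_{\mathbf v=\mathbf 0}=f^{(\ell)}(\theta)\,\mathbf u^\alpha\in V. \qquad\square
$$

**Proof of Part I.** Take $n=L$ and $\mathbf A=-\operatorname{diag}(1,\dots,n)$, and put $\lambda_r=e^{-r\Delta}$. Then

$$
\kappa_k(\mathbf 1^\top,\boldsymbol\beta)=\sum_{r=1}^n\lambda_r^{L-k}\,\frac{1-\lambda_r}{r}\,\beta_r. \tag{4}
$$

The $\lambda_r$ are distinct and different from $1$. The map $\boldsymbol\beta\mapsto\boldsymbol\kappa(\mathbf 1^\top,\boldsymbol\beta)$ is thus an invertible Vandermonde matrix times an invertible diagonal matrix, so it is onto $\mathbb R^L$.

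By Lemma 1, some sum $\sum_{i=1}^dN_i\,\sigma(\mathbf v^{(i)}\cdot\mathbf u+\theta_i)$ is uniformly within $\epsilon$ of $G$. Set $\mathbf M=\mathbf 1$ and $\mathbf C^{(i)}=\mathbf 1^\top$, and choose $\mathbf B^{(i)}$ with $\boldsymbol\kappa(\mathbf 1^\top,\mathbf B^{(i)})=\mathbf v^{(i)}$. By (2) and (3), $\tilde G$ equals that sum. $\square$

**Proof of Part II.** Let $\boldsymbol\kappa=\boldsymbol\kappa(\mathbf M^\top\mathbf C,\mathbf B\mathbf M)$. By (2) and (3), the value of $\tilde G$ at $\mathbf u\in D$ depends only on $\boldsymbol\kappa\cdot\mathbf u^2$. Choose a nonzero solution $(a,b)$ of $\kappa_1a+\kappa_2b=0$, scaled so that $\max\{|a|,|b|\}=1$. Since $L\ge3$, the points

$$
\mathbf u=\Big(\sqrt{\tfrac12},\ \sqrt{\tfrac12},\ 1,\dots,1\Big),
\qquad
\hat{\mathbf u}=\Big(\sqrt{\tfrac{1+a}2},\ \sqrt{\tfrac{1+b}2},\ 1,\dots,1\Big)
$$

lie in $D$. We have $\boldsymbol\kappa\cdot(\hat{\mathbf u}^2-\mathbf u^2)=(\kappa_1a+\kappa_2b)/2=0$, so $\tilde G(\mathbf u)=\tilde G(\hat{\mathbf u})$. But $G_*(\mathbf u)=0$ and $G_*(\hat{\mathbf u})=1$. The error at one of the two points is therefore at least $1/2$. $\square$

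### B.2 Proof of Theorem 2

Let $G\in C(D)$ and $\epsilon>0$. Take $n$, $\mathbf A$ and $\mathbf M=\mathbf 1$ as in Part I above, so that $\boldsymbol\kappa(\mathbf 1^\top,\cdot)$ is onto $\mathbb R^L$.

**Proof of Part I.** Apply Lemma 1 to $\mathbf s\mapsto G(\sqrt{s_1},\dots,\sqrt{s_{L-1}},1)$ on $[0,1]^L$, and substitute $\mathbf s=\mathbf u^2$. This gives $d$, $N_i$, $\theta_i$ and $\mathbf v^{(i)}$ with

$$
\Big|G(\mathbf u)-\sum_{i=1}^dN_i\,\sigma(\mathbf v^{(i)}\cdot\mathbf u^2+\theta_i)\Big|\le\epsilon\qquad\text{for all }\mathbf u\in D. \tag{5}
$$

Take $h=d$, $p=1$, zero biases and ${}^j\mathbf C=\mathbf 1^\top$. Block $j$ is then a one-channel S6 unit. By (3), its last output on $D$ is $\boldsymbol\kappa(\mathbf 1^\top,{}^j\mathbf B_{\rm weight})\cdot\mathbf u^2$. Choose ${}^j\mathbf B_{\rm weight}$ to make this $\mathbf v^{(j)}\cdot\mathbf u^2$. Then $\tilde G$ is the sum in (5). $\square$

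**Proof of Part II.** Take the S4D model constructed in Appendix B.1 for the target $\mathbf u\mapsto G(u_1,\dots,u_{L-1},1)$. Set $h=1$, $p=d$, ${}^1\mathbf B_{\rm weight}=\mathbf 0$ and ${}^1\mathbf B_{\rm bias}^{(i)}=\mathbf B^{(i)}$, so that the two units have the same states. Let every entry of ${}^1\mathbf C$ be $1/d$. On $D$ we then have $\boldsymbol\gamma_L=\mathbf 1^\top=\mathbf C^{(i)}$, so with the same $N_i$ and $\theta_i$ the two models agree on $D$. $\square$

### B.3 Proof of Theorem 3

It suffices to realize the sum in (5). Take $n=dL+1$, $\mathbf A=-\operatorname{diag}(1,\dots,n)$ and $\mathbf M=\mathbf 1$. Let every entry of $\mathbf C$ be $1/d$ and every column of $\mathbf B$ be $\boldsymbol\beta/d$, where $\boldsymbol\beta\in\mathbb R^n$ is to be chosen. Then $\mathbf M^\top\mathbf C=\mathbf 1^\top$ and $\mathbf B\mathbf M=\boldsymbol\beta$.

Formulas (3) and (4) hold in channel $i$ with $\Delta^{(i)}$ in place of $\Delta$. On $D$ they give

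$$
y_L^{(i)}=\sum_{k=1}^L\Big[q\big((L-k)\Delta^{(i)}\big)-q\big((L-k+1)\Delta^{(i)}\big)\Big]u_k^2,
\qquad
q(t)=\sum_{r=1}^n\frac{\beta_r}{r}e^{-rt}.
$$

Consider the $n$ nodes $0$ and $\ell\Delta^{(i)}$, for $1\le\ell\le L$ and $1\le i\le d$. They are distinct, because the $\Delta^{(i)}$ are distinct and $\ell\Delta^{(i)}\in[\ell\Delta,(\ell+1)\Delta)$. The matrix $(e^{-rt})$, with $t$ ranging over the nodes and $1\le r\le n$, is a Vandermonde matrix in the distinct numbers $e^{-t}$ with its rows rescaled by nonzero factors. We may therefore choose $\boldsymbol\beta$ so that

$$
q(0)=0,\qquad q\big(\ell\Delta^{(i)}\big)=-\sum_{k=L-\ell+1}^{L}v_k^{(i)}.
$$

The $k$th bracket above then equals $v_k^{(i)}$. Hence $y_L^{(i)}=\mathbf v^{(i)}\cdot\mathbf u^2$ for every $i$, and $\tilde G$ is the sum in (5). $\square$
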